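\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\T}{^{\intercal}}
\newcommand{\Reh}{\mathrm{Re}_h}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Oseen systems in nearly linear time]{A Nearly Linear Time Block Factorization Method for Oseen Systems with Bounded Cell Reynolds Number on Arbitrary Voxel Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multilevel approximate block factorization is constructed for the Oseen equations with a divergence-free wind, a nonnegative scalar drag and Dirichlet boundary conditions. For the MAC scheme on any set of $n$ voxels in a fixed dimension $d\ge2$, it reduces the error by a factor $\varepsilon$ in $\widetilde O(n(1+\Reh)\log(1/\varepsilon))$ arithmetic operations, after a randomized setup that succeeds with high probability. Here $\Reh$ is the cell Reynolds number, and $\widetilde O$ hides powers of the logarithms of $n$, $\Reh$ and the largest scaled drag. The bound involves neither the inf-sup constant nor the shape of the streamlines. The cost is thus nearly linear on every such domain for Reynolds numbers up to order $1/h$. The same bound is proved, without drag, for Taylor--Hood elements on quasi-uniform meshes in which each simplex has an interior vertex.
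\end{abstract}
\maketitle

\section{Introduction}
Each Picard step for the steady Navier--Stokes equations, and each semi-implicit time step for the unsteady ones, requires the solution of an Oseen problem
\begin{equation}\label{oseen}
\sigma u-\nu\Delta u+(b\cdot\nabla)u+\nabla p=f,\qquad \operatorname{div}u=0 .
\end{equation}
The wind $b$ is divergence free, and $\sigma\ge0$ collects the inverse time step and a Brinkman drag. We prescribe the velocity on the whole boundary. Discretization gives the saddle point system
\begin{equation}\label{saddle}
\mc A\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad
\mc A=\begin{pmatrix}F&B\T\\B&0\end{pmatrix},\qquad F=F_s+N,
\end{equation}
where $F_s$ is symmetric positive definite (SPD) and $N$ is skew-symmetric.

Bank, Welfert and Yserentant (BWY) \cite{BWY} iterate with an approximate block factorization of $\mc A$. It is built from an approximate inverse $R_A$ of the velocity block and an approximate inverse $R_S$ of the inexact Schur complement $S=BR_AB\T$. For symmetric systems, Chen and Wu \cite{CW} analyze this iteration, and the associated preconditioner, in a norm defined by the factorization itself. Their rates are uniform when $R_A$ and $R_S$ are uniformly good, and they single out the construction of $R_S$ as the hard part. For \eqref{oseen} there are two obstacles to a uniform method.

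The first is the geometry. In porous or slender domains the inf-sup constant is small, and the pressure mass matrix is a poor preconditioner \cite{PIOM}. For Stokes flow, robust replacements are known for slender domains \cite{SKKM}, for periodic arrays of pillars \cite{XXZGX}, and for Lipschitz domains with bounds in terms of their Hardy constant \cite{XXG}.

The second is convection. Relative to the viscous term, $N$ has in general a norm of the order of the Reynolds number $\mathrm{Re}$. Hence the bounds for block preconditioners \cite{ES,KSt} deteriorate as $\mathrm{Re}$ grows, and even an exact Stokes solver does not remove this dependence. The multigrid theory in \cite{BLS} has constants that depend on the wind. The preconditioners of \cite{KLW,BO,FMW} perform much better in computations, but we know of no bound on their total work that is uniform in $\mathrm{Re}$. Uniform results exist for scalar problems, by multigrid for a constant wind \cite{OR} and by directed Laplacian solvers for monotone schemes \cite{CKK}. They do not cover the divergence constraint.

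We shall remove both obstacles at once. Let $d\ge2$ and let $\Omega\subset\mathbb Z^d$ be any set of $n\ge2$ fluid cells of width $h$. In the marker-and-cell (MAC) scheme, $u_j(x)$ is the velocity on the face $(x,j)$ between the cells $x$ and $x+e_j$. Put $\sigma=\infty$ outside $\Omega$ and
\begin{equation}\label{drag}
\alpha_j(x)=\frac{h^2}{2\nu}\big(\sigma(x)+\sigma(x+e_j)\big)\in[0,\infty].
\end{equation}
A face is \emph{open} if $\alpha_j(x)<\infty$ and \emph{closed} otherwise. Velocities vanish on closed faces. Pressures live on the cells that touch an open face. In each connected component we set the pressure to zero in one cell that touches a closed face. With $\partial_iv(x)=v(x+e_i)-v(x)$ and $\infty\cdot0=0$, define
\begin{equation}\label{forms}
\begin{aligned}
(Au,u)&=\sum_{x,i,j}|\partial_iu_j(x)|^2+\sum_{x,j}\alpha_j(x)u_j(x)^2,& D&=\diag(4d+\alpha_j(x)),\\
(B\T p,u)&=\sum_{x,j}\partial_jp(x)\,u_j(x),& S&=BD^{-1}B\T .
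\end{aligned}
\end{equation}
Then $A\le D$ and $B$ has full rank. The matrix $S$ is the inexact Schur complement for $R_A=D^{-1}$, and it is a grounded graph Laplacian. We assume that $F$ has a stencil of bounded width and that, for a known $\beta\ge1$,
\begin{equation}\label{assume}
A\le F_s\le\beta A,\qquad |(Nu,v)|\le\beta\,\|u\|_A\|v\|_D .
\end{equation}
The central and the upwind schemes satisfy \eqref{assume} with $\beta=2+\Reh$, where $\Reh=h\|b\|_\infty/\nu$ is the cell Reynolds number.

We construct a linear stationary iteration for \eqref{saddle} such that
\begin{equation}\label{main}
\|u-u^k\|_A^2+\beta^{-2}\|p-p^k\|_S^2\le2\Big(1-\frac{c_d}{\beta}\Big)^{2k}\Big(\|u-u^0\|_A^2+\beta^{-2}\|p-p^0\|_S^2\Big),
\end{equation}
where $c_d>0$ depends only on $d$. One step costs $\widetilde O(n)$ operations, and so does the randomized setup; see Theorem \ref{thm:mac}. Here $\widetilde O$ hides powers of $\log(n+\beta+\alpha_{\max})$, and $\alpha_{\max}$ is the largest finite drag.

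On a domain of unit diameter $\Reh=h\,\mathrm{Re}$. The work per digit of accuracy is therefore $\widetilde O(n(1+h\,\mathrm{Re}))$, which is nearly linear for all $\mathrm{Re}=O(1/h)$. This includes the whole range $\Reh\le2$ in which the central scheme is monotone. To our knowledge no such bound was available for general winds, even on a square. Theorem \ref{thm:fe} gives the same bound for Taylor--Hood elements, under the mesh conditions stated there.

The proof has three steps. First, we use $S$ as an artificial $(2,2)$ block. The symmetric part of the system then consists of graph Laplacians, and the pressure gradient becomes one more skew-symmetric term of first order. Second, we pass to a grid that is $M$ times coarser and discard all coarse cells near an obstacle. The discarded pores are represented only by a Schur complement of the pressure Laplacian. Third, we add enough artificial viscosity to put the coarse problem in the same class as the fine one. These crude approximations are paid for by $O(M^{d-1}\log^3M)$ coarse solves. Since the coarse problem is $M^d$ times smaller, the recursion is affordable for a fixed large $M$.

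Several ingredients are borrowed. The factorization and its norm come from \cite{BWY,CW}; we apply them to the splitting into fine and coarse unknowns. The outer iteration is a proximal point method \cite{Ro} with a stabilization of Brezzi--Pitk\"aranta type \cite{BP}. Notay \cite{No} coarsens a transformed Stokes system whose pressure block is an inexact Schur complement. Xu \cite{Xu} treats nonsymmetric terms on a coarse grid only, and Brandt and Yavneh \cite{BY} study the effect of coarse-grid artificial viscosity. The balance between inner iterations and problem size is that of \cite{AV,ST}, and a similar balance underlies gradient sliding \cite{La}. For graph Laplacians we use the algorithms of \cite{KSa,DKPRS}.

The result is a complexity bound in exact arithmetic. Our constants are large, and we make no claim about practical efficiency. Outflow conditions, graded meshes, and Newton Jacobians with an indefinite symmetric part are not covered.

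We write $(\cdot,\cdot)$ for the Euclidean inner product and $\|\bs x\|_H^2=(H\bs x,\bs x)$. The symbol $\|\cdot\|_H$ also denotes the induced operator norm. Inequalities between symmetric matrices refer to quadratic forms. A matrix is SDDM if it is SPD with nonpositive off-diagonal entries and nonnegative row sums. If $\Pi$ selects a subset of the unknowns, the Schur complement of $H$ onto that subset is given by
\begin{equation}\label{sc}
\|\bs z\|_{\Sc(H)}=\min\{\|\bs x\|_H:\ \Pi\bs x=\bs z\}.
\end{equation}
Constants $c$ depend only on $d$, and constants $c_M$ only on $d$ and $M$.

Section 2 contains the convergence analysis. Section 3 counts the operations and applies the method to the two discretizations.

\section{Convergence analysis}
We divide $F$, $p$ and $f$ by $\beta$, so that \eqref{assume} becomes
\begin{equation}\label{normal}
\beta^{-1}A\le F_s\le A,\qquad |(Nu,v)|\le\|u\|_A\|v\|_D .
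\end{equation}
For an SPD pressure matrix $C$ and a parameter $0<\omega\le1/2$, let
\begin{equation}\label{K}
\mc H=\begin{pmatrix}A&0\\0&C\end{pmatrix},\qquad
\mc N=\begin{pmatrix}N&B\T\\-B&0\end{pmatrix},\qquad
\mc K=\mc H+\omega\mc N .
\end{equation}
We first reduce \eqref{saddle} to systems with the matrix $\mc K$, and then solve those recursively. The parameter $\omega$ will be a constant. The term $\omega\mc N$ is then small only on the scale of a few cells, and it need not be small relative to $\mc H$.

\subsection{Convergence of the outer iteration}
Let $\mc J=\diag(I,-I)$, let $\bs x$ be the solution and $\bs f$ the right-hand side of \eqref{saddle}, and let $\mc R$ approximate $\mc K^{-1}$. The outer iteration is
\begin{equation}\label{outer}
\bs x^{k+1}=\bs x^k+\omega\,\mc R\mc J(\bs f-\mc A\bs x^k).
\end{equation}
The next lemma is purely algebraic. It needs no inf-sup condition, because the pressure is measured with the inexact Schur complement.

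\begin{lemma}\label{lem:outer}
Assume \eqref{normal}, $A\le D$, $C\le S=BD^{-1}B\T$, and $\|I-\mc R\mc K\|_{\mc H}\le\omega^2/(32\beta)$. Then
$$
\|\bs x-\bs x^k\|_{\mc H}\le\sqrt2\,\Big(1-\frac{\omega^2}{16\beta}\Big)^k\|\bs x-\bs x^0\|_{\mc H}.
$$
\end{lemma}
\begin{proof}
The matrix $\mc G=\mc K-\omega\mc J\mc A=\diag(A-\omega F_s,C)$ satisfies $\frac12\mc H\le\mc G\le\mc H$. Let $\bs e$ be the current error, $\bs y=\omega\mc K^{-1}\mc J\mc A\bs e$, and $\bs e'=\bs e-\bs y=(v,q)\T$. Then $\mc G\bs y=\omega\mc J\mc A\bs e'$, and hence
\begin{equation}\label{prox}
\|\bs e\|_{\mc G}^2=\|\bs e'\|_{\mc G}^2+\|\bs y\|_{\mc G}^2+2\omega\|v\|_{F_s}^2 .
\end{equation}
With $y_u$ the velocity part of $\bs y$, the first row of the same equation reads
$$
B\T q=\omega^{-1}(A-\omega F_s)y_u-F_sv-Nv .
$$
If $0\le X\le D$, then $\|Xw\|_{D^{-1}}\le\|w\|_X$. Also $\|Nv\|_{D^{-1}}\le\|v\|_A$ by \eqref{normal}. Therefore
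$$
\|q\|_C\le\|B\T q\|_{D^{-1}}\le\omega^{-1}\|\bs y\|_{\mc G}+2\|v\|_A .
$$
Together with \eqref{prox} this gives
$$
\|\bs e'\|_{\mc G}^2\le9\beta\|v\|_{F_s}^2+2\omega^{-2}\|\bs y\|_{\mc G}^2
\le3\beta\omega^{-2}\big(\|\bs e\|_{\mc G}^2-\|\bs e'\|_{\mc G}^2\big).
$$
It follows that $\|\bs e'\|_{\mc G}\le(1-\omega^2/(8\beta))\|\bs e\|_{\mc G}$.

The new error in \eqref{outer} is $\bs e'+(I-\mc R\mc K)\bs y$. Since $\|\bs y\|_{\mc G}\le\|\bs e\|_{\mc G}$, the second term has $\mc G$-norm at most $\sqrt2\,\omega^2\|\bs e\|_{\mc G}/(32\beta)$. So each step contracts the $\mc G$-norm by $1-\omega^2/(16\beta)$.
\end{proof}

\subsection{Convergence of the two-level factorization}
In this subsection $\mc K=\mc H+\omega\mc N$ with any SPD matrix $\mc H$ and any skew-symmetric $\mc N$. Split the unknowns into fine ones, with index $1$, and coarse ones, with index $2$. Let $\Pi\bs x=\bs x_2$. The coarse set may be empty.

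Let $\mc K'=\mc H'+\omega\mc N'$ act on the coarse unknowns, with $\mc H'$ SPD and $\mc N'$ skew-symmetric. We assume that for some $\kappa\ge2$ and $\tau>0$
\begin{gather}
2\Sc(\mc H)\le\mc H'\le\kappa\Sc(\mc H),\label{H1}\\
|(\mc N\bs x,\bs y)-(\mc N'\Pi\bs x,\Pi\bs y)|\le\tau\|\bs x\|_{\mc H}\|\bs y\|_{\mc H}\qquad\text{for all }\bs x,\bs y.\label{H2}
\end{gather}
Let $Z$ be an SPD matrix with
\begin{equation}\label{Z}
\mc H_{11}\le Z^{-1}\le(1+\zeta)\mc H_{11},\qquad \zeta=\lambda_{\min}(\mc H)/\lambda_{\max}(\mc H).
\end{equation}
Define
$$
\mc U=\mc L\T=\begin{pmatrix}I&Z\mc H_{12}\\0&I\end{pmatrix},\qquad
\hat{\mc K}=\mc L\begin{pmatrix}Z^{-1}&0\\0&\mc K'\end{pmatrix}\mc U,\qquad
\hat{\mc H}=\mc L\begin{pmatrix}Z^{-1}&0\\0&\mc H'\end{pmatrix}\mc U .
$$
Then $\hat{\mc K}=\hat{\mc H}+\omega\Pi\T\mc N'\Pi$. Given an approximate inverse $\mc R'$ of $\mc K'$, one step for $\mc K\bs x=\bs r$ is
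\begin{equation}\label{step}
\bs x\leftarrow\bs x+\mc U^{-1}\diag(Z,\mc R')\,\mc L^{-1}(\bs r-\mc K\bs x).
\end{equation}

\begin{lemma}\label{lem:norm}
Assume \eqref{H1} and \eqref{Z}. Then $\mc H\le\hat{\mc H}\le2\kappa\mc H$.
\end{lemma}
\begin{proof}
With $\tilde S=\mc H_{22}-\mc H_{21}Z\mc H_{12}$ we have
$$
\hat{\mc H}-\mc H=\diag(Z^{-1}-\mc H_{11},\ \mc H'-\tilde S).
$$
By \eqref{Z}, the first block lies between $0$ and $\lambda_{\min}(\mc H)I$. Moreover,
$$
0\le\tilde S-\Sc(\mc H)=\mc H_{21}(\mc H_{11}^{-1}-Z)\mc H_{12}\le\zeta\mc H_{22}\le\lambda_{\min}(\mc H)I\le\Sc(\mc H).
$$
By \eqref{H1}, the second block thus lies between $0$ and $(\kappa-1)\Sc(\mc H)$. Now \eqref{sc} gives $0\le\hat{\mc H}-\mc H\le\kappa\mc H$.
\end{proof}

\begin{lemma}\label{lem:two}
Assume \eqref{H1}--\eqref{Z}, $\omega\le1/(8\kappa\tau)$, and $\|I-\mc R'\mc K'\|_{\mc H'}\le1/(16\kappa)$. Let $\mc R\bs r$ be the result of $m=\lceil6\kappa\log(8\kappa)\rceil$ steps \eqref{step} started from zero. Then
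$$
\|I-\mc R\mc K\|_{\mc H}\le1/(16\kappa).
$$
\end{lemma}
\begin{proof}
Let $\bs e$ be the current error, $\bs y=\hat{\mc K}^{-1}\mc K\bs e$, and $\bs e'=\bs e-\bs y$. Then
$$
\hat{\mc K}\bs e'=(\hat{\mc H}-\mc H)\bs e+\omega(\Pi\T\mc N'\Pi-\mc N)\bs e .
$$
Take the inner product with $\bs e'$. The skew-symmetric part of $\hat{\mc K}$ drops out, however large it is. Lemma \ref{lem:norm} and \eqref{H2} yield
$$
\|\bs e'\|_{\hat{\mc H}}\le\Big(1-\frac1{2\kappa}+\omega\tau\Big)\|\bs e\|_{\hat{\mc H}}\le\Big(1-\frac3{8\kappa}\Big)\|\bs e\|_{\hat{\mc H}} .
$$
In particular $\|\bs y_2\|_{\mc H'}\le\|\bs y\|_{\hat{\mc H}}\le2\|\bs e\|_{\hat{\mc H}}$.

The error after \eqref{step} is $\bs e'+\mc U^{-1}(0,\bs z)\T$ with $\bs z=(I-\mc R'\mc K')\bs y_2$. The second term has $\hat{\mc H}$-norm $\|\bs z\|_{\mc H'}\le\|\bs e\|_{\hat{\mc H}}/(8\kappa)$. Each step therefore contracts the $\hat{\mc H}$-norm by $1-1/(4\kappa)$. By Lemma \ref{lem:norm},
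$$
\|I-\mc R\mc K\|_{\mc H}\le\sqrt{2\kappa}\,e^{-m/(4\kappa)}\le\sqrt{2\kappa}\,(8\kappa)^{-3/2}=1/(16\kappa).\qedhere
$$
\end{proof}

\subsection{The coarse system}
We now describe a class of systems that is closed under coarsening. A system \eqref{K}, with $A,B,D,S$ as in \eqref{forms}, is called \emph{admissible} if the following hold.
\begin{enumerate}
\item[(a)] The drag $\alpha_j(x)\in[0,\infty]$ is finite on finitely many faces, and
$$
\alpha_j(x)\le\alpha_i(x)+\alpha_i(x+e_j)\qquad\text{for all }x,i,j.
$$
\item[(b)] The pressure unknowns are the cells that touch an open face, except possibly some that also touch a closed face. Pressures are extended by zero.
\item[(c)] $N$ is skew-symmetric and $|(Nu,v)|\le\|u\|_A\|v\|_D$.
\item[(d)] $C$ is SDDM and $C\ge S$.
\end{enumerate}
Its \emph{size} is the number of cells $x$ for which some face $(x,j)$ is open. The drag \eqref{drag} satisfies (a). So the choice $C=S$ gives an admissible system of size at most $n$.

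Fix an integer $M\ge2$. For $X\in\mathbb Z^d$ put
$$
a(X)=\sum_{|x-MX|_\infty\le3M}\ \sum_j\alpha_j(x),\qquad \Omega_c=\{X:\ a(X)\le1\}.
$$
The coarse drag on all the faces $(X,j)$ is $a(X)$ if $X\in\Omega_c$, and $\infty$ otherwise. The coarse pressure unknowns are the cells of $T_c=\Omega_c\cup\bigcup_j(\Omega_c+e_j)$. These data satisfy (a) and (b), and they define $A_c,B_c,D_c,S_c$ through \eqref{forms}. The disjoint cubes $MX+\{0,\dots,M-1\}^d$, $X\in\Omega_c$, contain only open faces. Hence the size drops by a factor of at least $M^d$.

We identify the coarse unknowns with fine ones by injection:
$$
(\Pi u)(X)=u(MX)\quad(X\in\Omega_c),\qquad(\Pi p)(X)=p(MX)\quad(X\in T_c).
$$
Coarse velocities are zero outside $\Omega_c$. For $X\in T_c$ we have
\begin{equation}\label{clear}
\alpha_j(x)\le1\qquad\text{whenever }|x-MX|_\infty\le2M,
\end{equation}
so all the selected values are indeed unknowns. Let $P$ be multilinear interpolation of velocities,
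$$
(Pw)(x)=\sum_X\varphi(x-MX)\,w(X),\qquad\varphi(x)=\prod_i(1-|x_i|/M)_+ .
$$
Then $Pw$ vanishes on closed faces and $\Pi Pw=w$.

\begin{lemma}\label{lem:transfer}
There is a number $\Lambda=c\log^2M\ge1$ such that, for every admissible system,
\begin{gather}
\|Pw\|_A^2\le M^{d-2}\|w\|_{A_c}^2,\qquad\|Pw\|_D^2\le M^d\|w\|_{D_c}^2,\label{P}\\
\|\Pi u\|_{A_c}^2\le\Lambda\|u\|_A^2,\qquad\|\Pi p\|_{S_c}^2\le\Lambda\|p\|_S^2,\label{Pi}\\
\|u-P\Pi u\|_D\le c_M\|u\|_A .\label{approx}
\end{gather}
\end{lemma}
\begin{proof}
The value $(Pw)(x)$ is a convex combination of the $w(X)$, and $M\partial_i(Pw)(x)$ is a convex combination of the $\partial_iw(X)$. In both cases the weights of a given $X$, summed over $x$, equal $M^d$. Jensen's inequality gives
$$
\|Pw\|^2\le M^d\|w\|^2,\qquad\|\partial_iPw\|^2\le M^{d-2}\|\partial_iw\|^2,
$$
and $\sum_x\alpha_j(x)(Pw)_j(x)^2\le\sum_Xa(X)w_j(X)^2$. This proves \eqref{P}.

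Next, let $Q$ be a lattice cube of side at most $9M$. Let $\|\nabla v\|_Q^2$ be the sum of the squared differences of $v$ between neighbors in $Q$. Then
\begin{equation}\label{osc}
|v(x)-v(y)|^2\le c\log^2M\,\|\nabla v\|_Q^2\qquad(x,y\in Q).
\end{equation}
To see this, join $Q$ to $\{x\}$ by $O(\log M)$ nested cubes, halving the side each time and rounding up. By the Poincar\'e inequality, the means of $v$ over a cube of side $\ell$ and over the next cube differ by at most $c\,\ell^{1-d/2}\|\nabla v\|_Q\le c\|\nabla v\|_Q$. Add these differences, and do the same for $y$.

Let $Q_X=\{x:|x-MX|_\infty\le4M\}$ and
$$
E_X=\|\nabla u\|_{Q_X}^2+\sum_{x\in Q_X}\sum_i\alpha_i(x)u_i(x)^2 .
$$
Then $\sum_XE_X\le c\|u\|_A^2$. For each $i$, condition (a) gives $a(X)\le2d\sum_{x\in Q_X}\alpha_i(x)$. If this sum is infinite, $u_i$ vanishes somewhere in $Q_X$. If it is finite, its product with $\min_{Q_X}u_i^2$ is at most $E_X$. In either case \eqref{osc} implies
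\begin{equation}\label{fried}
\min\{1,a(X)\}\max_{Q_X}|u|^2\le c\log^2M\,E_X .
\end{equation}
Put $w=\Pi u$. Use \eqref{osc} for $X\in\Omega_c$ and \eqref{fried} for $X\notin\Omega_c$. For every $X$ we obtain
\begin{equation}\label{local}
|u(x)-w(X)|^2\le c\log^2M\,E_X\qquad(x\in Q_X).
\end{equation}
The cubes of neighboring coarse cells overlap, so \eqref{local} bounds the differences of $w$. The drag terms $a(X)|w(X)|^2$, $X\in\Omega_c$, are bounded by \eqref{fried}. Summation gives the first inequality in \eqref{Pi}.

For the second, apply \eqref{osc} to $p$ on the cubes $|x-MX|_\infty\le M$, $X\in\Omega_c$. They have bounded overlap, and by \eqref{clear} each of their faces has weight at least $1/(4d+1)$ in $S$.

Finally, Jensen's inequality and \eqref{local} give $\|u-Pw\|\le c_M\|u\|_A$. The drag part of $\|u-Pw\|_D^2$ is at most $2\|u\|_A^2+2\|Pw\|_A^2$. So \eqref{approx} follows from \eqref{P} and \eqref{Pi}.
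\end{proof}

To complete the coarse system, set $N_c=M^{1-d}P\T NP$ and choose any SDDM matrix $C_c$ with
\begin{equation}\label{Cc}
\Lambda\Sc(C)\le C_c\le2\Lambda\Sc(C).
\end{equation}
Such a matrix exists, because Schur complements of SDDM matrices are SDDM. Let $\mc K_c=\mc H_c+\omega\mc N_c$ be the resulting system \eqref{K}, with the same $\omega$.

\begin{lemma}\label{lem:sym}
The coarse system is admissible, and $\mc H'=M^{d-1}\mc H_c$ satisfies \eqref{H1} with $\kappa=2\Lambda M^{d-1}$.
\end{lemma}
\begin{proof}
Condition (c) follows from \eqref{P}:
$$
|(N_cw,w')|\le M^{1-d}\|Pw\|_A\|Pw'\|_D\le\|w\|_{A_c}\|w'\|_{D_c}.
$$
From \eqref{Pi}, \eqref{sc} and $S\le C$ we get $S_c\le\Lambda\Sc(C)\le C_c$, which is (d). Since $\Pi P=I$, the bounds \eqref{P} and \eqref{Pi} also give $M^{2-d}\Sc(A)\le A_c\le\Lambda\Sc(A)$. Together with \eqref{Cc} and $M\ge2$, this proves \eqref{H1}.
\end{proof}

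\begin{lemma}\label{lem:skew}
The matrix $\mc N'=M^{d-1}\mc N_c$ satisfies \eqref{H2} with a constant $\tau$ that depends only on $d$ and $M$.
\end{lemma}
\begin{proof}
For the convection term, skew-symmetry gives
$$
(Nu,v)-M^{d-1}(N_c\Pi u,\Pi v)=(Nu,v-P\Pi v)-(NP\Pi v,u-P\Pi u).
$$
By (c) and Lemma \ref{lem:transfer}, this is at most $c_M\|u\|_A\|v\|_A$ in absolute value.

It remains to show, with $w=\Pi v$, that
\begin{equation}\label{grad}
|(B\T p,v)-M^{d-1}(B_c\T\Pi p,w)|\le c_M\|p\|_S\|v\|_A .
\end{equation}
Since $S\le C$, this bounds both off-diagonal blocks. We have
$$
|(B\T p,v-Pw)|\le\|p\|_S\|v-Pw\|_D,
$$
so by \eqref{approx} we may replace $v$ by $Pw$ in the first term of \eqref{grad}.

For $X\in T_c$ define the weighted mean
$$
\pi_j(X)=M^{-d}\sum_{y:\ -M<y_j\le0}p(MX+y)\prod_{i\ne j}(1-|y_i|/M)_+ .
$$
For $X\in\Omega_c$, summation by parts in the $j$th variable gives
\begin{equation}\label{parts}
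\sum_x\varphi(x-MX)\,\partial_jp(x)=M^{d-1}\big(\pi_j(X+e_j)-\pi_j(X)\big).
\end{equation}
Put $\xi_j(X)=\pi_j(X)-p(MX)$. A second summation by parts, now on the coarse grid, yields
$$
(B\T p,Pw)-M^{d-1}(B_c\T\Pi p,w)=M^{d-1}\sum_j\sum_{X\in T_c}\xi_j(X)\big(w_j(X-e_j)-w_j(X)\big).
$$
By \eqref{osc} and \eqref{clear}, $\sum_{j,X}\xi_j(X)^2\le c_M\|p\|_S^2$. So the last sum is bounded by $c_M\|p\|_S\|w\|_{A_c}$, and \eqref{Pi} gives \eqref{grad}.
\end{proof}

\subsection{Convergence of the multilevel cycle}
With $\kappa$ from Lemma \ref{lem:sym}, the number of steps in Lemma \ref{lem:two} is $m=O(M^{d-1}\log^3M)$. We can therefore fix $M$, depending only on $d$, so that
\begin{equation}\label{M}
m\le M^d/2 .
\end{equation}
This fixes $\kappa$ and $\tau$. We then put $\omega_0=\min\{1/2,\,1/(8\kappa\tau)\}$.

Starting from an admissible system $\mc K_0$, coarsen repeatedly to get $\mc K_1,\mc K_2,\dots$, until no unknown is left. On each level choose $Z$ as in \eqref{Z}. Define $\mc R_k$ by $m$ steps \eqref{step}, started from zero, with $\mc K'=M^{d-1}\mc K_{k+1}$ and $\mc R'=M^{1-d}\mc R_{k+1}$.

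\begin{theorem}\label{thm:cycle}
For every admissible system and every $0<\omega\le\omega_0$,
$$
\|I-\mc R_0\mc K_0\|_{\mc H_0}\le\frac1{16\kappa}<\frac12 .
$$
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:sym} and \ref{lem:skew}, every level is admissible and satisfies \eqref{H1} and \eqref{H2} with the same $\kappa$ and $\tau$. On the last nonempty level the assumption on $\mc R'$ in Lemma \ref{lem:two} is vacuous. The conclusion of that lemma on level $k+1$ is its assumption on level $k$, so the result follows by induction.
\end{proof}

\begin{remark}\rm
In the velocity block, the power $M^{d-1}$ has two sources. A factor $M$ is the artificial viscosity that keeps the cell Reynolds number from growing. A factor $M^{d-2}$ arises from injection and from enlarging a single solid voxel to a coarse cell. Their product stays below $M^d$, which is all that \eqref{M} requires. The size of $\tau$ affects only $\omega_0$. $\Box$
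\end{remark}

\section{Approximate block factorization solvers in nearly linear time}
We need the following known results. They are stated in the references for graph Laplacians. An SDDM matrix reduces to that case by adding a ground vertex, which in (ii) is kept among the selected vertices.

\begin{theorem}[\cite{KSa} for (i), \cite{DKPRS} for (ii)]\label{thm:lap}
Let $H$ be SDDM with $z$ nonzero entries, and let $0<\delta<1/2$. There are randomized algorithms that, with probability at least $1-\delta$, use $z\log^{O(1)}(z/\delta)$ operations and return:
\begin{enumerate}
\item[(i)] a symmetric linear operator $Z_0$ with $\frac13H^{-1}\le Z_0\le H^{-1}$, which can be applied within the same bound;
\item[(ii)] for any $t$ selected unknowns, an SDDM matrix $\tilde H$ with $O(t\log(z/\delta))$ nonzero entries and $\Sc(H)\le\tilde H\le2\Sc(H)$.
\end{enumerate}
\end{theorem}

A matrix has stencil width $s$ if it couples only cells with $|x-y|_\infty\le s$. The constants in operation counts may depend on $d$ and $s$.

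\begin{lemma}\label{lem:cost}
Let an admissible system have size at most $n$. Assume that $N$ has stencil width $s$, that $C$ has $O(n\log(n/\delta))$ nonzero entries, and that the spectrum of $\mc H$ lies in $[\chi^{-1},\chi]$. Then, with probability at least $1-\delta$, the operator $\mc R_0$ can be set up and applied in $n\log^{O(1)}(n\chi/\delta)$ operations.
\end{lemma}
\begin{proof}
Level $k$ has size $n_k\le nM^{-dk}$ and $O(n_k)$ unknowns, so there are $O(\log n)$ levels. We may assume $s\ge2$. The stencil width of $N_c$ is at most $(s+2M-2)/M\le s$, so every $N_k$ has $O(n_k)$ entries. We compute $C_{k+1}$ from $C_k$ by Theorem \ref{thm:lap}(ii) and multiplication by $\Lambda$. Each randomized call is given a failure probability of order $\delta/\log n$. Then $C_k$ has $O(n_k\log(n/\delta))$ entries for $k\ge1$.

For $k\ge1$ the spectrum of $A_k$ lies in $[n^{-2},4d+1]$. The lower bound holds because a velocity component has at most $n$ nonzero values and so vanishes within $n$ steps along any lattice line. A Schur complement does not enlarge the spectral interval. Hence the spectrum of $C_k$ lies in $[\chi^{-1},(2\Lambda)^k\chi]$, and $(2\Lambda)^k\le M^{dk}\le n$ on nonempty levels. Thus $1/\zeta$ in \eqref{Z} is polynomial in $n\chi$.

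The block $\mc H_{11}$ is SDDM. With $Z_0$ from Theorem \ref{thm:lap}(i), $t$ Richardson steps define the symmetric operator
$$
Z=\big(I-(I-Z_0\mc H_{11})^t\big)\mc H_{11}^{-1},\qquad\big(1-(2/3)^t\big)\mc H_{11}^{-1}\le Z\le\mc H_{11}^{-1}.
$$
So $t=O(\log(n\chi))$ suffices for \eqref{Z}.

Apart from the coarse solve, one step \eqref{step} on level $k$ therefore costs $nM^{-dk}\log^{O(1)}(n\chi/\delta)$ operations. One application of $\mc R_0$ performs $m^{k+1}$ such steps. By \eqref{M}, $\sum_km^{k+1}M^{-dk}\le2m$.
\end{proof}

\subsection{The MAC scheme}
We first check \eqref{assume} for the standard schemes. The momentum equation is multiplied by $h^2/\nu$ and the pressure by $h/\nu$. Let the wind be given on the faces, with $|b_i(x)|\le\|b\|_\infty$ and
$$
\sum_i\big(b_i(x)-b_i(x-e_i)\big)=0\qquad(x\in\Omega).
$$
Put $b_i^j(x)=\frac12(b_i(x)+b_i(x+e_j))$. On an open face the central scheme is
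\begin{align*}
(Nu)_j(x)&=\frac h{2\nu}\sum_i\big(b_i^j(x)\,u_j(x+e_i)-b_i^j(x-e_i)\,u_j(x-e_i)\big)\\
&=\frac h{2\nu}\sum_i\big(b_i^j(x)\,\partial_iu_j(x)+b_i^j(x-e_i)\,\partial_iu_j(x-e_i)\big).
\end{align*}
The two forms agree because $b$ is divergence free in both adjacent cells. The first shows that $N$ is skew-symmetric. The second gives $\|Nu\|\le\sqrt d\,\Reh\|u\|_A$, and hence $|(Nu,v)|\le\frac12\Reh\|u\|_A\|v\|_D$.

Upwinding adds the symmetric form $\frac h{2\nu}\sum|b_i^j|\,|\partial_iu_j|^2\le\frac12\Reh\|u\|_A^2$. Reflection at walls in the viscous term doubles some of the terms of $(Au,u)$. So \eqref{assume} holds with $\beta=2+\Reh$ in all these cases.

\begin{theorem}\label{thm:mac}
Let $d\ge2$ be fixed, let $\Omega\subset\mathbb Z^d$ be any set of $n\ge2$ cells, and let $\sigma\ge0$ be arbitrary on $\Omega$. Assume that $F$ has bounded stencil width and satisfies \eqref{assume}. With probability at least $1-1/n$, a setup of $\widetilde O(n)$ operations produces a linear stationary iteration for \eqref{saddle} that costs $\widetilde O(n)$ operations per step and satisfies \eqref{main} for all data and initial guesses.

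In particular, for the central or upwind scheme with a discretely divergence-free wind, the error is reduced by a factor $\varepsilon\le1/2$ in
$$
\widetilde O\big(n\,(1+\Reh)\log(1/\varepsilon)\big)
$$
operations.
\end{theorem}
\begin{proof}
Normalize as in \eqref{normal}, and take $C=S$ and $\omega=\omega_0$. The spectrum of $A$ lies in $[n^{-2},4d+\alpha_{\max}]$. Every pressure cell is joined to a grounded cell by fewer than $n$ open faces, so the spectrum of $S$ lies in $[n^{-2}(4d+\alpha_{\max})^{-1},1]$. Thus Lemma \ref{lem:cost} applies with $\chi=n^2(4d+\alpha_{\max})$ and $\delta=1/(2n)$.

Let $\mc R$ consist of $\lceil\log_2(32\beta/\omega_0^2)\rceil$ iterations with $\mc R_0$. By Theorem \ref{thm:cycle}, it satisfies the assumption of Lemma \ref{lem:outer}. Undoing the scaling of $p$ gives \eqref{main} with $c_d=\omega_0^2/16$.
\end{proof}

\begin{remark}\rm
The choice $\sigma=1/\Delta t$ shows that a semi-implicit time step can be solved within this bound however large $\Delta t$ is. If the scheme is stabilized by the constant artificial viscosity $h\|b\|_\infty/2$, the effective cell Reynolds number is at most $2$, and the cost is nearly linear uniformly as $\nu\to0$. $\Box$
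\end{remark}

\subsection{Taylor--Hood elements}
An unstructured mesh needs only one more level on top of the hierarchy. Consider a conforming mesh of $n$ simplices of diameter at most $h$, each containing a ball of radius $\varrho h$. Let $\mc O$ be the interior of their union. Velocities are continuous, piecewise quadratic and zero on $\partial\mc O$. Pressures are continuous, piecewise linear and zero at one boundary vertex of each component of $\overline{\mc O}$.

\begin{theorem}\label{thm:fe}
Assume that each simplex has a vertex in $\mc O$, that $\sigma=0$, and that $b\in L^\infty(\mc O)^d$ is divergence free. Given the Galerkin system for \eqref{oseen}, with probability at least $1-1/n$ its error can be reduced by a factor $\varepsilon\le1/2$ in the norm
$$
\nu\|\nabla u\|_{L^2}+(1+\Reh)^{-1}h\|\nabla p\|_{L^2}
$$
in $\widetilde O(n(1+\Reh)\log(1/\varepsilon))$ operations. The constants depend only on $d$ and $\varrho$.
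\end{theorem}
\begin{proof}
Rescale to $h=\nu=1$, so that $\|b\|_\infty=\Reh$. In this proof $c$ may depend on $\varrho$.

\emph{The outer iteration.} Join two quadratic nodes if they lie in a common simplex, and ground the boundary nodes. Comparison on each simplex shows that a multiple $A$ of this graph Laplacian satisfies $A\le F_s\le cA$. Choose $D=cI\ge A$. Then $\|v\|_D$ is equivalent to $\|v\|_{L^2}$, and \eqref{assume} holds with $\beta=c_1(1+\Reh)$ for every sufficiently large constant $c_1$. We normalize as in \eqref{normal}.

The norm $\|p\|_S=\sup_v\int\nabla p\cdot v/\|v\|_D$ is equivalent to $\|\nabla p\|_{L^2}$. This is the estimate of \cite{BePi}. For the lower bound, take
$$
v=\sum\big(p(z')-p(z)\big)(z'-z)\,\lambda_z\lambda_{z'},
$$
where the $\lambda_z$ are the linear nodal functions and the sum runs over the edges $[z,z']$ with an interior endpoint. The quantities $\int\nabla p\cdot v$, $\|v\|_{L^2}^2$ and $\|\nabla p\|_{L^2}^2$ are all equivalent to the sum of $|p(z')-p(z)|^2$ over these edges. Hence a multiple $C$ of the grounded Laplacian of the edge graph satisfies $C\le S\le cC$. By Lemma \ref{lem:outer}, it suffices to find a contraction by $1/2$ for $\mc K$ that costs $\widetilde O(n)$ operations, for some constant $\omega$.

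\emph{The auxiliary lattice.} Let $\Omega_0$ be the set of $X\in\mathbb Z^d$ for which the cube $|x-3X|_\infty\le9$ lies in $\mc O$. It has at most $cn$ elements. Put the drag equal to $0$ on the faces $(X,j)$ with $X\in\Omega_0$, and to $\infty$ elsewhere. This defines $A_0,B_0,D_0,S_0$, with no grounded cell. For each pressure cell $X$, choose a mesh vertex $z_X$ within distance $1$ of $3X$. These vertices are distinct and interior. Let $\Pi$ select the values $p(z_X)$ and, for $X\in\Omega_0$, the values $u(z_X)$.

For a lattice velocity $w$, let $\tilde w$ be the piecewise multilinear function with $\tilde w(3X)=w(X)$, and let $Pw$ be its nodal interpolant. The local Lipschitz constant of $\tilde w$ is bounded by the nearby differences of $w$. Therefore
$$
\|Pw\|_A+\|Pw-\tilde w\|_{L^2}+\|\Pi Pw-w\|\le c\|w\|_{A_0},\qquad\|Pw\|_D\le c\|w\|_{D_0}.
$$
Resetting the value of $Pw$ at each $z_X$, $X\in\Omega_0$, to $w(X)$ shows that $\Sc(A)\le cA_0$.

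Conversely, extend a finite element velocity $u$ by zero. By the inverse inequality, its oscillation on $|x-3X|_\infty\le9$ is at most $c$ times the $L^2$ norm of $\nabla u$ on the simplices that meet this cube. If $X\notin\Omega_0$, then $u$ vanishes somewhere in the cube. The same oscillation bound holds for $p$ on cubes of bounded size inside $\mc O$. As in the proof of Lemma \ref{lem:transfer}, for $w=\Pi u$ we obtain
$$
\|w\|_{A_0}+\|u-\tilde w\|_{L^2}\le c\|u\|_A,\qquad\|\Pi p\|_{S_0}\le c\|p\|_C .
$$

Put $N_0=3^{1-d}P\T NP$, which has bounded stencil width. By Theorem \ref{thm:lap}(ii), compute $C_0$ with $c_2\Sc(C)\le C_0\le2c_2\Sc(C)$. If $c_1$ and $c_2$ are large enough constants, the estimates above show that this lattice system is admissible. They also show that $\mc H_0$ and $\Sc(\mc H)$ are spectrally equivalent. So $\mc H'=\theta\mc H_0$ satisfies \eqref{H1} for some constants $\theta\ge3^{d-1}$ and $\kappa$.

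The proof of Lemma \ref{lem:skew} now gives \eqref{H2} for $\mc N'=3^{d-1}\mc N_0$, with a constant $\tau$. The argument for the convection term is unchanged. In the pressure term we replace $v$ by $\tilde w$, where $w=\Pi v$. Identity \eqref{parts} holds with $M=3$ and with integrals in place of sums. The numbers $\xi_j(X)=\pi_j(X)-p(z_X)$ are bounded by the oscillation of $p$ on $|x-3X|_\infty\le3$.

Finally, $\mc K'=\theta(\mc H_0+\omega'\mc N_0)$ with $\omega'=3^{d-1}\omega/\theta\le\omega$. Take $\omega=\min\{\omega_0,1/(8\kappa\tau)\}$. By Theorem \ref{thm:cycle}, a fixed number of lattice cycles provides the operator $\mc R'$ required in Lemma \ref{lem:two}. That lemma gives the contraction for $\mc K$. The spectra of $\mc H$ and $\mc H_0$ lie between $n^{-2}/c$ and $c$, so Theorem \ref{thm:lap} and Lemma \ref{lem:cost} bound its cost by $\widetilde O(n)$.
\end{proof}

\end{document}
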